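# Selecting Solutions of Equilibrium Problems with Nonmonotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**
Anh's subgradient auxiliary principle algorithm solves a strongly monotone variational inequality over the solution set of an equilibrium problem in a Hilbert space. We study the same iteration when the operator $A$ of the variational inequality is not monotone. The bifunction is Lipschitz-type continuous, quasimonotone on the solution set, and either monotone or weakly upper semicontinuous in its first variable. The operator is Lipschitz continuous and strongly monotone up to a term of finite rank, the latter being automatic in finite dimensions. Either the feasible set is bounded or $A$ is coercive.

We show that the iterates are relatively compact in norm and follow the projected flow of $-A$ on the unknown solution set. If $A$ is area dissipative, every cluster point solves the variational inequality. For smooth $A$, it suffices that the sum of the two lowest eigenvalues of the symmetrized derivative be positive, and this threshold is sharp. If $A$ is area dissipative, or is the gradient of a possibly nonconvex function, the whole sequence converges strongly whenever the variational inequality has at most countably many solutions. This is the case after almost every constant perturbation of $A$. No error bound is assumed.

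**Keywords** Equilibrium problems · Solution mapping · Nonmonotone variational inequality · Projected flow · Strong convergence

**Mathematics Subject Classification (2010)** 65K10 · 47J25 · 47J20 · 90C26 · 37L30

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. The bifunction $f:\mathcal H\times\mathcal H\to\mathbb R$ vanishes on the diagonal and is convex and lower semicontinuous in its second variable. The equilibrium problem [4] asks for a point of
$$\mathcal S=\mathrm{Sol}(C,f)=\{p\in C: f(p,y)\ge0\ \ \forall y\in C\}.$$
Given an operator $A:\mathcal H\to\mathcal H$, one selects among the equilibria by the variational inequality
$$\text{find }x^*\in\mathcal S\text{ such that }\langle Ax^*,p-x^*\rangle\ge0,\quad\forall p\in\mathcal S.\tag{1.1}$$
We write $\Omega(A)$ for its solution set.

Anh [1, Theorem 3.3] combined a strongly quasi-nonexpansive solution mapping with a hybrid steepest descent step of the kind studied in [18, 20]. He obtained strong convergence to the solution of (1.1) for $A=\mu G-\gamma g$. Here $G$ and $g$ are Lipschitz continuous, $G$ is strongly monotone, and $\gamma$ is so small that $A$ is strongly monotone.

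Weaker forms of monotonicity have received much attention. Paramonotone operators in finite dimensions are treated in [15], convex objectives in [10], and monotone nested problems in [7, 12]. Less is known without monotonicity. Iiduka [9] allows a nonmonotone operator but imposes a rate condition on the generated sequence. For nonconvex objectives, the methods of [11] and [16] give bounds on stationarity measures. The former uses a convex minimization problem at the lower level, and the latter uses inner loops and a sharpness condition. We know of no theorem giving convergence of the hybrid steepest descent iterates for nonmonotone operators without such additional hypotheses.

We keep the iteration of [1] and remove the monotonicity of $A$. Our standing assumptions are $(R_1)$–$(R_4)$ of Section 3. In $\mathbb R^n$ with $C$ bounded, they admit every Lipschitz operator $A$.

*First*, we show that the iterates are relatively compact and asymptotically follow the flow $\dot u\in-Au-N_{\mathcal S}(u)$, which depends on $f$ only through $\mathcal S$.

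*Second*, we prove that all cluster points solve (1.1) if $A$ is area dissipative. For smooth $A$, let $\lambda_1\le\lambda_2$ be the two lowest eigenvalues of its symmetrized derivative. The requirement $\lambda_1>0$ of [1] is then replaced by $\lambda_1+\lambda_2>0$ on $\mathcal S$.

*Third*, for area dissipative operators and for gradients, we prove strong convergence of the whole sequence when $\Omega(A)$ is at most countable. This holds after almost every constant perturbation of $A$.

Several ideas come from dynamical systems. The comparison with a flow, and Lemma 3.5, belong to the theory of asymptotic pseudotrajectories [2, 3]. Mathkar and Borkar [14] derive a limiting equation on a fixed point set under smoothness and convergence assumptions on the fast iteration. The condition $\lambda_1+\lambda_2>0$ is due to Smith [17] for smooth differential equations in $\mathbb R^n$; see also [13]. Those proofs use the closing lemma, which is not available for our nonsmooth and noninvertible flow. Lemmas 2.4 and 2.5 take its place.

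Section 2 treats the solution mapping and the projected flow. Section 3 contains the algorithm and the main theorem. Section 4 gives examples, two of which show that the theorem is sharp.

## 2 Solution Mappings and Projected Flows

We denote by $\Pi_D$ and $N_D$ the metric projection and the normal cone of a closed convex set $D$. The bifunction $f$ is called:

- *monotone on $C$* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
- *quasimonotone on $\mathcal S$* if $f(y,p)\le0$ for all $y\in C$ and $p\in\mathcal S$ (the definition in [1] implies this);
- *Lipschitz-type continuous* with constants $c_1,c_2>0$ if
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\quad\forall x,y,z\in\mathcal H.$$

Let $\xi>0$, $\eta\ge0$ and $\nu\in(0,1)$. The solution mapping $x\mapsto z$ of [1] is given by
$$y=\arg\min\{\xi f(x,t)+\tfrac12\|t-x\|^2:t\in C\},\tag{2.1}$$
$$z=\arg\min\{\nu\xi f(y,t)+\tfrac12\|t-x\|^2:t\in H_x\},\tag{2.2}$$
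where
$$H_x=\{t\in\mathcal H:\langle x-\xi w-y,t-y\rangle\le\eta\|x-y\|^2\}.$$
Here $w\in\partial f(x,\cdot)(y)$ is chosen from the optimality condition of (2.1), so that $x-\xi w-y\in N_C(y)$. In particular $C\subset H_x$. Part (ii) of the next lemma is contained in [1, Lemma 2.1].

**Lemma 2.1** *Let $f$ be quasimonotone on $\mathcal S$ and Lipschitz-type continuous.*

(i) *$\mathcal S=\{p\in C:f(t,p)\le0\ \forall t\in C\}$. Hence $\mathcal S$ is closed and convex.*

(ii) *For every $p\in\mathcal S$,*
$$\|z-p\|^2\le\|x-p\|^2-(1-\nu)\|x-z\|^2-\nu(1-2\eta-2\xi c_1)\|x-y\|^2-\nu(1-2\xi c_2)\|y-z\|^2.$$

(iii) *Suppose also that $f$ is monotone on $C$, or that $f(\cdot,t)$ is weakly sequentially upper semicontinuous on $C$ for each $t\in C$. Let $y_j$ be given by (2.1) for $(x_j,\xi_j)$, where $\inf_j\xi_j>0$. If $x_j\rightharpoonup q$ and $x_j-y_j\to0$, then $q\in\mathcal S$.*

*Proof* (i) One inclusion is the quasimonotonicity. Let $p$ belong to the right-hand side, let $t\in C$, and put $t_s=p+s(t-p)$ for $s\in(0,1)$. Convexity and the Lipschitz-type inequality for $(p,t_s,p)$ give
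$$sf(p,t)\ge f(p,t_s)\ge-(c_1+c_2)s^2\|t-p\|^2.$$
Divide by $s$ and let $s\to0$.

(ii) The optimality condition of (2.2) and $f(y,p)\le0$ give $\langle x-z,p-z\rangle\le-\nu\xi f(y,z)$. Since $z\in H_x$,
$$\xi[f(x,z)-f(x,y)]\ge\xi\langle w,z-y\rangle\ge\langle x-y,z-y\rangle-\eta\|x-y\|^2.$$
The Lipschitz-type inequality therefore yields
$$\langle x-z,p-z\rangle\le\nu\big[(\eta+\xi c_1)\|x-y\|^2+\xi c_2\|y-z\|^2-\langle x-y,z-y\rangle\big].$$
Expanding both inner products into squared norms proves (ii).

(iii) By (2.1), $\xi_j[f(x_j,t)-f(x_j,y_j)]\ge\langle x_j-y_j,t-y_j\rangle$ for $t\in C$. Replace $t$ by $y_j+s(t-y_j)$, and use the Lipschitz-type inequality and convexity:
$$sf(y_j,t)+c_1\|x_j-y_j\|^2+c_2s^2\|t-y_j\|^2\ge\frac s{\xi_j}\langle x_j-y_j,t-y_j\rangle.$$
Letting $j\to\infty$, dividing by $s$ and letting $s\to0$, we get $\liminf_jf(y_j,t)\ge0$. Also $y_j\rightharpoonup q\in C$. Upper semicontinuity now gives $f(q,t)\ge0$. In the monotone case, $f(t,q)\le\liminf_jf(t,y_j)\le0$, and (i) applies. □

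In the rest of this section, $\mathcal S$ is nonempty, closed and convex, and $A$ is $L$-Lipschitz continuous. We call $A$:

- *strongly monotone up to finite rank* if there are $\beta>0$, $\kappa\ge0$ and an orthogonal projection $P$ onto a finite-dimensional subspace $E$ such that
$$\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2-\kappa\|P(x-y)\|^2,\quad\forall x,y\in\mathcal H;\tag{2.3}$$
- *coercive* if $\langle Ax,x\rangle\ge c\|x\|^2-c'$ on $\mathcal H$ for some $c,c'>0$;
- *area dissipative on $\mathcal S$* if each point of $\mathcal S$ has a neighbourhood $U$ in $\mathcal S$, a unit vector $e$ and numbers $0\le\kappa'<2\beta'$ such that
$$\langle Ax-Ay,x-y\rangle\ge\beta'\|x-y\|^2-\kappa'\langle e,x-y\rangle^2,\quad\forall x,y\in U.\tag{2.4}$$

In (2.4), the vector $e$ and the numbers $\beta',\kappa'$ may depend on the point. The inequality implies monotonicity on $U$ when $\kappa'\le\beta'$, but not when $\beta'<\kappa'<2\beta'$.

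**Remark 2.2** (i) In finite dimensions, (2.3) always holds with $P=\mathrm{Id}$.

In general, let $G$ be strongly monotone and $g=g_0\circ K$, with $g_0$ Lipschitz continuous and $K$ compact and linear. Then $\mu G-\gamma g$ satisfies (2.3) for all $\mu,\gamma>0$. Indeed, for each $\varepsilon>0$ there is a finite-rank $P$ with $\|Kv\|\le\varepsilon\|v\|+\|K\|\|Pv\|$, and Young's inequality applies.

(ii) Let $\dim\mathcal H\ge2$, and let $A$ be $C^1$ and satisfy (2.3). Let $\lambda_1(p)\le\lambda_2(p)$ be the two lowest min–max values of the symmetric part $Q$ of $A'(p)$. If $\lambda_1+\lambda_2>0$ on $\mathcal S$, then $A$ is area dissipative on $\mathcal S$.

This is clear at points where $\lambda_1>0$. Otherwise $\lambda_1$ is an eigenvalue, because $Q+\kappa P\ge\beta\,\mathrm{Id}$. For a corresponding unit eigenvector $e$,
$$\langle Qv,v\rangle\ge\lambda_2\|v\|^2-(\lambda_2-\lambda_1)\langle e,v\rangle^2.$$
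Thus (2.4) holds near $p$ with $\kappa'=\lambda_2-\lambda_1$ and $\beta'=\lambda_2-(\lambda_1+\lambda_2)/4$.

The operator $A+L\,\mathrm{Id}+N_{\mathcal S}$ is maximal monotone. By [5, Chapter III], for each $x\in\mathcal S$ there is therefore a unique locally Lipschitz curve $u:[0,\infty)\to\mathcal S$ with $u(0)=x$ and
$$n(t):=-\dot u(t)-Au(t)\in N_{\mathcal S}(u(t))\quad\text{for a.e. }t.$$
We write $u(t)=\Phi_tx$. The stationary points of $\Phi$ are exactly the points of $\Omega(A)$.

Since $\langle n(t),u(t+h)-u(t)\rangle\le0$ for both signs of $h$, we have $\langle n,\dot u\rangle=0$ a.e. Hence
$$\|\dot u\|^2+\|n\|^2=\|Au\|^2,\qquad\langle Au,\dot u\rangle=-\|\dot u\|^2.\tag{2.5}$$
For two trajectories $u$ and $v$, the monotonicity of $N_{\mathcal S}$ gives
$$\tfrac12\tfrac d{dt}\|u-v\|^2\le-\langle Au-Av,u-v\rangle.\tag{2.6}$$
In particular, $\Phi_t$ is $e^{Lt}$-Lipschitz and $\Phi$ is jointly continuous.

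**Lemma 2.3** *Assume (2.3). Let $B\subset\mathcal S$ be nonempty, bounded, closed and convex, with $\Phi_tB\subset B$ for all $t\ge0$. Then $\mathcal K=\bigcap_{t\ge0}\overline{\Phi_tB}$ is nonempty and compact, and $\Phi_t\mathcal K=\mathcal K$ for all $t\ge0$. Every neighbourhood of $\mathcal K$ contains $\Phi_tB$ for large $t$.*

*Proof* By (2.3) and (2.6), trajectories in $B$ satisfy
$$\|u(T)-v(T)\|^2\le e^{-2\beta T}(\operatorname{diam}B)^2+\frac\kappa\beta\max_{[0,T]}\|Pu-Pv\|^2.$$
By (2.5) and the Arzelà–Ascoli theorem, the curves $Pu$ form a totally bounded subset of $C([0,T];E)$. So $\Phi_TB$ is covered by finitely many sets of diameter at most $e^{-\beta T}(1+\operatorname{diam}B)$.

The sets $\Phi_TB$ decrease with $T$. It follows that $\mathcal K$ is compact, and that every sequence $\Phi_{t_j}x_j$ with $x_j\in B$ and $t_j\to\infty$ has a cluster point in $\mathcal K$. This proves nonemptiness and the last assertion.

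Each $x\in\mathcal K$ is the limit of such a sequence. Hence $\Phi_tx\in\mathcal K$, and any cluster point $x'\in\mathcal K$ of $\Phi_{t_j-t}x_j$ satisfies $\Phi_tx'=x$. □

The next proof iterates coverings as Douady and Oesterlé [6] do. Since $\Phi_t$ cannot be linearized, we count points by means of a Gaussian energy.

**Lemma 2.4** *In the setting of Lemma 2.3, let $A$ be area dissipative on $\mathcal S$. Then every Lipschitz image of $\mathcal K$ in $\mathbb R^2$ has Lebesgue measure zero.*

*Proof* For $u_1,\dots,u_N\in\mathcal H$, a unit vector $e$ and $a>0$, we have
$$\sum_{i,j}\big(1-2a\langle e,u_i-u_j\rangle^2\big)\exp(-a\|u_i-u_j\|^2)\ge0.\tag{2.7}$$
Indeed, let $\zeta$ be a standard Gaussian vector in the span of $e,u_1,\dots,u_N$. The left-hand side equals
$$\mathbb E\Big[\langle\zeta,e\rangle^2\Big|\sum_j\exp\big(\mathrm i\sqrt{2a}\,\langle\zeta,u_j\rangle\big)\Big|^2\Big].$$

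Cover $\mathcal K$ by finitely many relatively open sets $U_l\subset\mathcal S$ on which (2.4) holds, with data $(\beta_l,\kappa_l,e_l)$. Put $c=\min_l(2\beta_l-\kappa_l)>0$ and $\bar\kappa=\max_l\kappa_l$. Choose $\ell>0$ such that, for each $x\in\mathcal K$, the points of $\mathcal S$ within distance $2\ell$ of $x$ lie in a single $U_l$. Fix $T>0$ with
$$20(\bar\kappa T+2)e^{-cT}\le\tfrac12.$$

Let $D\subset\mathcal K$ be nonempty with $\operatorname{diam}D\le\rho$, where $0<\rho\le\ell e^{-LT}$. On $[0,T]$, all trajectories starting in $D$ stay within distance $\ell$ of a fixed one among them. Divide $[0,T]$ into finitely many intervals on which this trajectory moves by at most $\ell$. On each interval, all the trajectories lie in one $U_l$. We thus obtain step functions $\beta(t),\kappa(t),e(t)$ for which (2.4) holds on $\Phi_tD$.

For trajectories $u_1,\dots,u_N$ starting in $D$, set
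$$a(t)=\rho^{-2}\exp\Big(2\int_0^t\beta(s)\,ds\Big),\qquad\mathcal E(t)=\sum_{i,j}\exp\big(-a(t)\|u_i(t)-u_j(t)\|^2\big).$$
By (2.6), (2.4) and (2.7), for a.e. $t$,
$$\mathcal E'(t)\ge-\kappa(t)\sum_{i,j}2a\langle e(t),u_i-u_j\rangle^2\exp(-a\|u_i-u_j\|^2)\ge-\kappa(t)\mathcal E(t).$$
With $I=\int_0^T\kappa(t)\,dt$, this gives $\mathcal E(T)\ge e^{-I}\mathcal E(0)\ge N^2e^{-I-1}$.

Put $\sigma^2=(I+2)/a(T)$. If the points $u_i(T)$ have mutual distances at least $\sigma$, then $\mathcal E(T)\le N+N^2e^{-I-2}$. Comparing the two bounds gives $N\le5e^I$. Taking a maximal such family, we cover $\Phi_TD$ by at most $5e^I$ subsets of $\mathcal K$ of diameter at most $\rho'=2\sigma$. Moreover,
$$5e^I\rho'^2\le20(\bar\kappa T+2)e^{-cT}\rho^2\le\rho^2/2,$$
and in particular $\rho'\le\rho$.

Start with a finite cover of $\mathcal K$ by subsets with diameter bounds $\rho_i\le\ell e^{-LT}$. Since $\Phi_T\mathcal K=\mathcal K$, the construction gives another such cover for which $\sum_i\rho_i^2$ is at most half as large. By repetition this sum becomes arbitrarily small, which proves the lemma. □

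**Lemma 2.5** *Under the assumptions of Lemma 2.4, let $x_0\in\mathcal K\setminus\Omega(A)$. There is a continuous function $V:\mathcal K\to\mathbb R$ such that:*

(a) *$V$ is nonincreasing along trajectories in $\mathcal K$;*

(b) *$V(\Phi_1x)<V(x)$ whenever $V(x)\notin\mathbb Z$;*

(c) *$V(\Phi_sx_0)\notin\mathbb Z$ for some $s>0$.*

*Proof* We begin with Whitney's construction of a local section [19]. Choose $\tau>0$ with $v=\Phi_\tau x_0-x_0\ne0$, and put
$$\psi(x)=\int_0^\tau\langle\Phi_sx,v\rangle\,ds.$$
This function is Lipschitz on $\mathcal S$, and
$$\tfrac d{dt}\psi(\Phi_tx)=\langle\Phi_\tau(\Phi_tx)-\Phi_tx,v\rangle.$$
There is $\rho>0$ such that this derivative is positive whenever $\|\Phi_tx-x_0\|\le2\rho$. Choose $s_0>0$ with $\|\Phi_sx_0-x_0\|<\rho$ for $s\in[0,s_0]$.

By Lemma 2.4, the image of $\mathcal K$ under $x\mapsto(\psi(x),\|x-x_0\|)$ is a compact null set. Hence it misses some segment $[c-\varepsilon,c+\varepsilon]\times\{\rho'\}$ with
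$$\varepsilon>0,\qquad\psi(x_0)<c<\psi(\Phi_{s_0}x_0),\qquad\rho<\rho'<2\rho.$$
Let $D=\{x\in\mathcal K:|\psi(x)-c|\le\varepsilon,\ \|x-x_0\|\le\rho'\}$. Define $\chi:\mathcal K\to\mathbb R/\mathbb Z$ by
$$\chi(x)=\frac{c+\varepsilon-\psi(x)}{2\varepsilon}\bmod1\quad(x\in D),\qquad\chi(x)=0\quad(x\notin D).$$
No point of $D$ satisfies $\|x-x_0\|=\rho'$. So $|\psi-c|=\varepsilon$ on the boundary of $D$ in $\mathcal K$, and $\chi$ is continuous.

We claim that $\chi$ is homotopic to a constant. Regard it as a map into the unit circle. By Tietze's theorem and normalization, it extends continuously to a neighbourhood of $\mathcal K$. By Lemma 2.3, $\chi\circ\Phi_T$ is then defined on all of $B$ for large $T$, and it is null-homotopic because $B$ is convex. On $\mathcal K$, the maps $\chi\circ\Phi_t$, $0\le t\le T$, join $\chi$ to $\chi\circ\Phi_T$. This proves the claim. Consequently $\chi$ has a continuous lift $V:\mathcal K\to\mathbb R$.

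Near a time at which $V(\Phi_tx)\notin\mathbb Z$, the function $t\mapsto V(\Phi_tx)$ differs by a constant from $-\psi(\Phi_tx)/(2\varepsilon)$. Its derivative there is negative. So it cannot cross a noninteger level upwards, which proves (a), and (b) follows. Finally, $\psi(\Phi_sx_0)=c$ for some $s\in(0,s_0)$, and then $\chi(\Phi_sx_0)=1/2$. This proves (c). □

**Lemma 2.6** *Assume (2.3). For Lebesgue almost every $b\in E$, the set $\Omega(A-b)$ is at most countable. If $\dim E=1$, it is totally disconnected for all but countably many $b\in E$.*

*Proof* Since $A+\kappa P$ is Lipschitz continuous and strongly monotone, $J=(A+\kappa P+N_{\mathcal S})^{-1}$ is defined on $\mathcal H$ and is $1/\beta$-Lipschitz. A point $x$ lies in $\Omega(A-b)$ exactly when $x=J(b+\kappa Px)$.

Define the Lipschitz map $\Psi:E\to E$ by $\Psi(v)=v-\kappa PJv$. For $b\in E$, the map $x\mapsto b+\kappa Px$ is a homeomorphism of $\Omega(A-b)$ onto $\Psi^{-1}(b)$, with inverse $J$.

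The case $E=\{0\}$ is trivial. Otherwise, the area formula [8] gives, for every ball $D\subset E$,
$$\int_E\#\big(D\cap\Psi^{-1}(b)\big)\,db=\int_D|\det\Psi'(v)|\,dv<\infty.$$
This proves the first assertion. If $\dim E=1$, only countably many of the disjoint sets $\Psi^{-1}(b)$ can contain a nondegenerate interval. □

## 3 Subgradient Auxiliary Principle Algorithm

Let $G,g:\mathcal H\to\mathcal H$ be Lipschitz continuous, let $\mu,\gamma>0$, and put $A=\mu G-\gamma g$. We use the following restrictions.

$(R_1)$ The set $\mathcal S$ is nonempty.

$(R_2)$ The bifunction $f$ is quasimonotone on $\mathcal S$ and Lipschitz-type continuous. Either it is monotone on $C$, or $f(\cdot,t)$ is weakly sequentially upper semicontinuous on $C$ for each $t\in C$.

$(R_3)$ The parameters satisfy
$$\begin{cases}\nu\in(0,1),\quad\omega\in(0,1],\quad\inf_k\xi_k>0,\quad2\xi_kc_2\le1,\\ \eta_k\ge0,\quad\sup_k(2\eta_k+2\xi_kc_1)<1,\\ \alpha_k\in(0,1],\quad\alpha_k\to0,\quad\sum_k\alpha_k=\infty.\end{cases}$$

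$(R_4)$ The operator $A$ satisfies (2.3). Either $C$ is bounded or $A$ is coercive.

**Algorithm 1** (SAPA [1]) Take $x^0\in\mathcal H$. For $k=0,1,\dots$:

*Step 1.* Compute $y^k$ from (2.1) with $x=x^k$ and $\xi=\xi_k$.

*Step 2.* Compute $z^k$ from (2.2) with these data and $\eta=\eta_k$.

*Step 3.* Put $h^k=(1-\omega)x^k+\omega z^k$ and
$$x^{k+1}=h^k-\alpha_k\big(\mu G(h^k)-\gamma g(x^k)\big).$$

**Remark 3.1** (i) We omit the stopping tests of [1]. They detect points of $\mathcal S$, which need not solve (1.1).

(ii) Our $\eta_k$ is called $\gamma_k$ in [1], where it may be any positive number below $1-\xi_k(c_1+c_2)$. The proof there, however, uses the positivity of the coefficient $1-2\gamma_k-2\xi_kc_1$. Restriction $(R_3)$ imposes this explicitly and uniformly. We make no claim for the remaining values.

Assume $(R_1)$–$(R_4)$ from now on, and put $r_k^2=\|x^k-y^k\|^2+\|x^k-h^k\|^2$. By Lemma 2.1(ii) and convexity, there is $\theta>0$ such that
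$$\|h^k-p\|^2\le\|x^k-p\|^2-2\theta r_k^2,\quad\forall p\in\mathcal S.\tag{3.1}$$
The letter $M$ denotes constants that may change from line to line.

**Lemma 3.2** *The sequence $\{x^k\}$ is bounded. For all $k$ and all $p\in\mathcal S$,*
$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-\theta r_k^2-2\alpha_k\langle Ax^k,x^k-p\rangle+M\alpha_k^2(1+\|x^k\|^2+\|p\|^2).\tag{3.2}$$

*Proof* Write $x^{k+1}=h^k-\alpha_ka^k$ and $m_k=1+\|x^k\|+\|p\|$. Lipschitz continuity and (3.1) give $\|a^k-Ax^k\|\le Mr_k$ and $\|a^k\|\le Mm_k$. They also give
$$\langle a^k,h^k-p\rangle\ge\langle Ax^k,x^k-p\rangle-Mm_kr_k.$$
Expand $\|h^k-p-\alpha_ka^k\|^2$, and use (3.1) together with
$$2M\alpha_km_kr_k\le\theta r_k^2+M^2\alpha_k^2m_k^2/\theta.$$
This proves (3.2).

Fix $p\in\mathcal S$. If $C$ is bounded, then $r_k\ge\|x^k-p\|-\operatorname{diam}C$, while the last two terms of (3.2) are at most $M\alpha_k(1+\|x^k-p\|^2)$. If $A$ is coercive, then
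$$\langle Ax,x-p\rangle\ge\tfrac c2\|x-p\|^2\quad\text{for large }\|x-p\|.\tag{3.3}$$
In both cases there are $k_0$ and $R_0$ such that $\|x^{k+1}-p\|\le\|x^k-p\|$ whenever $k\ge k_0$ and $\|x^k-p\|\ge R_0$. When $\|x^k-p\|\le R_0$, inequality (3.2) bounds $x^{k+1}$ uniformly. Hence $\{x^k\}$ is bounded. □

Set $t_k=\sum_{i<k}\alpha_i$. For $t\in[t_k,t_{k+1})$, define $X(t)=x^k$ and $r(t)=r_k$.

**Lemma 3.3** *The sequence $\{x^k\}$ is relatively compact in norm, and $d_k:=\operatorname{dist}(x^k,\mathcal S)\to0$.*

*Proof* Choose $R>0$ with $\|x^k\|\le R$ for all $k$. Fix $T>0$ and indices $k_j\to\infty$. We show that, along a subsequence,
$$\limsup_j\|x^{k_j}-p\|^2\le5R^2e^{-2\beta T}\quad\text{for some }p\in\mathcal S.\tag{3.4}$$
Since $T$ and $\{k_j\}$ are arbitrary, this implies that $d_k\to0$. It also implies that $\{x^k\}$ has no infinite uniformly separated subsequence, so it is relatively compact.

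For large $j$ and $t\in[0,T]$, put $X_j(t)=X(t_{k_j}-T+t)$ and $\hat r_j(t)=r(t_{k_j}-T+t)$. By (3.2), the sum of $r_k^2$ over the indices occurring in this window is bounded independently of $j$. Since $\alpha_k\to0$, we get $\int_0^T\hat r_j^2\to0$. Pass to a subsequence such that $\hat r_j(t)\to0$ on a set $\Theta\subset[0,T]$ of full measure.

By Lemma 2.1(iii), for $t\in\Theta$ all weak cluster points of $\{X_j(t)\}$ lie in the bounded separable set
$$\mathcal S_0=\mathcal S\cap\overline{\operatorname{conv}}\{x^k:k\ge0\}.$$

By (3.2), for a suitable $M$, the sequence $\|x^k-p\|^2-Mt_k$ is nonincreasing for every $p\in\mathcal S_0$. Thus $t\mapsto\|X_j(t)-p\|^2-Mt$ is nonincreasing up to an error that tends to zero uniformly. Apply Helly's selection theorem and a diagonal argument on a countable dense subset of $\mathcal S_0$. Along a further subsequence, $\lim_j\|X_j(t)-p\|$ exists for all $t\in[0,T]$ and, by density, for all $p\in\mathcal S_0$.

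Let $t\in\Theta$, and let $q,q'$ be weak cluster points of $\{X_j(t)\}$. Then $\langle X_j(t),q-q'\rangle$ converges, so $q=q'$; this is Opial's argument. Hence
$$X_j(t)\rightharpoonup q(t)\in\mathcal S_0,\qquad D(t):=\lim_j\|X_j(t)-q(t)\|^2\le4R^2\qquad(t\in\Theta).$$
The function $q$ is weakly measurable with separable range, so $q$ and $D$ are measurable.

Summing (3.2), we obtain for $0\le s<t\le T$ and $p\in\mathcal S_0$
$$\|X_j(t)-p\|^2\le\|X_j(s)-p\|^2-2\int_s^t\langle AX_j(\tau),X_j(\tau)-p\rangle\,d\tau+o(1).\tag{3.5}$$
Since $P$ has finite rank, (2.3) gives
$$\liminf_j\langle AX_j(\tau),X_j(\tau)-q(\tau)\rangle\ge\beta D(\tau)\qquad(\tau\in\Theta).$$
Take $s,t\in\Theta$ and $p=q(s)$ in (3.5). The left-hand side tends to $D(t)+\|q(t)-q(s)\|^2$. Fatou's lemma therefore yields
$$D(t)-D(s)\le-2\beta\int_s^tD(\tau)\,d\tau+M\int_s^t\|q(\tau)-q(s)\|\,d\tau.$$

Put $t=s+h$ and divide by $h$. By the Lebesgue differentiation theorem, the right-hand side tends boundedly to $-2\beta D(s)$ for a.e. $s$ as $h\downarrow0$. Hence $D'\le-2\beta D$ in the sense of distributions, and
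$$D(s)\le4R^2e^{-2\beta s}\quad\text{for a.e. }s\in[0,T].$$
Finally, (3.5) with $t=T$ gives $\limsup_j\|x^{k_j}-q(s)\|^2\le D(s)+M(T-s)$ for $s\in\Theta$. A suitable $s$ close to $T$ proves (3.4). □

Let $\Lambda$ be the set of strong cluster points of $\{x^k\}$.

**Lemma 3.4** *The set $\Lambda$ is a nonempty, compact and connected subset of $\mathcal S$, and $r_k\to0$. If $\tau_j\to\infty$ and $X(\tau_j)\to x$, then*
$$X(\tau_j+s)\to\Phi_sx\quad\text{uniformly for }s\text{ in bounded subsets of }[0,\infty).\tag{3.6}$$
*Moreover, $\Phi_s\Lambda=\Lambda$ for all $s\ge0$.*

*Proof* Taking $p=\Pi_{\mathcal S}x^k$ in (3.1) gives $2\theta r_k^2\le d_k^2$. Hence $r_k\to0$ and
$$\|x^{k+1}-x^k\|\le M(d_k+\alpha_k)\to0.$$
The cluster set of a relatively compact sequence with vanishing increments is nonempty, compact and connected. It lies in $\mathcal S$ because $d_k\to0$.

Fix $T>0$ and choose $m=m_j$ with $\tau_j\in[t_m,t_{m+1})$. Put $u(t)=\Phi_{t-t_m}x$, $u^k=u(t_k)$ and $n=-\dot u-Au$. By (2.5), the functions $u$, $\dot u$ and $n$ are bounded on $[t_m,t_m+T+2]$, independently of $j$. Since $n(t)\in N_{\mathcal S}(u(t))$,
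$$\langle n(t),x^{k+1}-u(t)\rangle\le\|n(t)\|\,d_{k+1}.$$
Write $\delta_k=\alpha_k+d_k+d_{k+1}$. For $t_m\le t_k\le t_m+T+1$, it follows that
$$\begin{aligned}\|x^{k+1}-u^{k+1}\|^2&=\|x^{k+1}-u^k\|^2+2\int_{t_k}^{t_{k+1}}\langle Au+n,x^{k+1}-u^k\rangle\,dt+\|u^{k+1}-u^k\|^2\\&\le\|x^{k+1}-u^k\|^2+2\alpha_k\langle Au^k,x^k-u^k\rangle+M\alpha_k\delta_k.\end{aligned}$$
Using (3.2) with $p=u^k$, we get
$$\|x^{k+1}-u^{k+1}\|^2\le(1+2L\alpha_k)\|x^k-u^k\|^2+M\alpha_k\delta_k.$$
The discrete Gronwall inequality bounds $\|x^k-u^k\|^2$ on this window by
$$M\Big(\|x^m-x\|^2+\sup_{i\ge m}\delta_i\Big),$$
which tends to zero as $j\to\infty$. Since $\dot u$ is bounded and $\alpha_k\to0$, (3.6) follows.

In particular $\Phi_s\Lambda\subset\Lambda$. Conversely, if $X(\tau_j)\to x$, then any cluster point $x'\in\Lambda$ of $X(\tau_j-s)$ satisfies $\Phi_sx'=x$. □

The following principle is a form of [2, Proposition 6.4]. We include a short proof.

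**Lemma 3.5** *Let $V:\Lambda\to\mathbb R$ be continuous and nonincreasing along trajectories, and put $\Lambda_0=\{x\in\Lambda:V(\Phi_1x)=V(x)\}$. If $V(\Lambda_0)$ has empty interior, then $\Lambda_0=\Lambda$.*

*Proof* Extend $V$ continuously to $\mathcal H$ and set $v_i=V(X(i))$ for $i\in\mathbb N$. Suppose that $\liminf v_i<c<\limsup v_i$. Then $v_i\le c<v_{i+1}$ for infinitely many $i$. By compactness and (3.6), some $x\in\Lambda$ satisfies
$$V(x)\le c\le V(\Phi_1x)\le V(x).$$
Thus every such $c$ lies in $V(\Lambda_0)$. As this set has empty interior, $\{v_i\}$ converges to a number $v$.

Let $x=\lim_jX(\tau_j)\in\Lambda$. Along a subsequence, $X(\lfloor\tau_j\rfloor)\to x'$ and $\tau_j-\lfloor\tau_j\rfloor\to s\in[0,1]$. By (3.6), $x=\Phi_sx'$ and $V(x')=V(\Phi_1x')=v$. Hence $V(x)=v$. So $V$ is constant on $\Lambda$, and $\Lambda_0=\Lambda$. □

**Theorem 3.6** *Assume $(R_1)$–$(R_4)$. For every starting point, the sequence $\{x^k\}$ of Algorithm 1 is relatively compact in norm, approaches $\mathcal S$, and follows the projected flow in the sense of (3.6). Moreover:*

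(i) *If $A$ is area dissipative on $\mathcal S$, then every cluster point solves (1.1), and $\operatorname{dist}(x^k,\Omega(A))\to0$. If in addition $\Omega(A)$ is totally disconnected, for instance at most countable, then $\{x^k\}$ and $\{y^k\}$ converge strongly to the same solution of (1.1).*

(ii) *If $A=\nabla\varphi$ for a function $\varphi$, not necessarily convex, then some cluster point solves (1.1). All cluster points do so if $\varphi(\Omega(A))$ has empty interior. If $\Omega(A)$ is at most countable, then $\{x^k\}$ and $\{y^k\}$ converge strongly to the same solution of (1.1).*

(iii) *Let $A$ be area dissipative on $\mathcal S$ or a gradient. There is a Lebesgue null set $\mathcal N\subset E$, depending only on $A$, $\mathcal S$ and $E$, with the following property. For $b\in E\setminus\mathcal N$, Algorithm 1 with $g+b/\gamma$ in place of $g$ converges strongly to a point of $\Omega(A-b)$, from every starting point and for all parameters satisfying $(R_3)$. If $A$ is area dissipative on $\mathcal S$ and $\dim E=1$, then $\mathcal N$ can be taken at most countable.*

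*Proof* The first assertions are Lemmas 3.3 and 3.4.

(i) If $C$ is bounded, let $B=\mathcal S$. Otherwise let $B$ be the intersection of $\mathcal S$ with a large closed ball centred at a point $p\in\mathcal S$. In both cases $\Lambda\subset B$ and $\Phi_tB\subset B$. In the second case, the latter follows from (3.3) and
$$\tfrac12\tfrac d{dt}\|u-p\|^2\le-\langle Au,u-p\rangle.$$
Let $\mathcal K$ be the set of Lemma 2.3. Since $\Phi_t\Lambda=\Lambda$, we have $\Lambda\subset\mathcal K$.

Suppose that $x_0\in\Lambda\setminus\Omega(A)$, and take $V$ from Lemma 2.5. By (a) and (b), Lemma 3.5 applies with $V(\Lambda_0)\subset\mathbb Z$. Hence $V(\Lambda)\subset\mathbb Z$. This contradicts (c), because the trajectory of $x_0$ lies in $\Lambda$.

Thus $\Lambda\subset\Omega(A)$, and relative compactness gives $\operatorname{dist}(x^k,\Omega(A))\to0$. If $\Omega(A)$ is totally disconnected, the connected set $\Lambda$ is a single point. Then $\{x^k\}$ converges strongly, and $\{y^k\}$ has the same limit because $r_k\to0$.

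(ii) By (2.5), for $u(t)=\Phi_tx$,
$$\varphi(x)-\varphi(\Phi_tx)=\int_0^t\|\dot u\|^2\,ds.$$
So $V=\varphi$ is nonincreasing along trajectories, and $\Lambda_0=\Lambda\cap\Omega(A)$. A minimizer of $\varphi$ on the compact invariant set $\Lambda$ belongs to $\Lambda_0$, which proves the first claim. Lemma 3.5 proves the second. If $\Omega(A)$ is at most countable, so is $\varphi(\Omega(A))$. Then $\Lambda$ is a connected subset of $\Omega(A)$, hence a single point.

(iii) Replacing $g$ by $g+b/\gamma$ replaces $A$ by $A-b$. This preserves $(R_4)$, area dissipativity and the property of being a gradient. Now combine Lemma 2.6 with (i) and (ii). □

**Remark 3.7** (i) In [1, Theorem 3.3], the bifunction satisfies $(R_2)$ and $A$ is strongly monotone. Then $A$ is coercive, (2.3) and (2.4) hold with $\kappa=\kappa'=0$, and $\Omega(A)$ is a single point. With the proviso of Remark 3.1(ii), that theorem is therefore a special case of Theorem 3.6(i), and no perturbation is needed.

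(ii) For coercive $A$, the proof uses the solution mapping only through (3.1) and Lemma 2.1(i), (iii). The assertions about $\{x^k\}$ therefore remain true for $h^k=Tx^k$ and $\mathcal S=\operatorname{Fix}(T)\ne\emptyset$, where $T$ is strongly quasi-nonexpansive and $\mathrm{Id}-T$ is demiclosed at zero.

## 4 Examples

The first example lies outside the usual generalized monotonicity classes. The other two show that the restrictions in Theorem 3.6 are needed.

**Example 1** Let $e\in\mathcal H$ be a unit vector and let $W\ne0$ be a bounded skew-adjoint operator. Take $G=\mathrm{Id}$, $\mu=\gamma=1$ and
$$g(x)=\tfrac32\sin(\langle e,x\rangle)\,e+Wx.$$
Then $A=\mathrm{Id}-g$ is coercive, is not a gradient, and satisfies
$$\langle Ax-Ay,x-y\rangle\ge\|x-y\|^2-\tfrac32\langle e,x-y\rangle^2.$$
Under $(R_1)$–$(R_3)$, all cluster points of Algorithm 1 therefore solve (1.1). For each such $f$, the algorithm with $g+te$ converges strongly for all but countably many $t\in\mathbb R$.

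Suppose that $\mathcal S=\mathbb Re$. The function $\langle A(te),e\rangle=t-\frac32\sin t$ has three zeros and changes sign at each. So (1.1) has three solutions, and the unperturbed iterates converge to one of them. The operator is not quasimonotone on $\mathcal S$ in the usual sense. Nor is there a Minty solution, that is, a point $p\in\mathcal S$ with $\langle Ax,x-p\rangle\ge0$ for all $x\in\mathcal S$.

**Example 2** *The condition $\kappa'<2\beta'$ cannot be relaxed to $\kappa'\le2\beta'$.*

Let $C$ be the closed unit disc of $\mathbb R^2$. Take $f=0$, $g=0$, $\mu=1$ and
$$G=A=\begin{pmatrix}-1&-2\\2&1\end{pmatrix}.$$
Then $\langle Av,v\rangle=\|v\|^2-2v_1^2$, so $\kappa'=2\beta'=2$ and $\lambda_1+\lambda_2=0$. Since $A^2=-3\,\mathrm{Id}$, the matrix has no real eigenvalue. Hence $\Omega(A)=\{0\}$.

In the norm $|v|_*^2=\|v\|^2+\|Av\|^2/3$, we have
$$|x^{k+1}|_*^2=(1+3\alpha_k^2)\,|h^k|_*^2.$$
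Here $h^k$ is a positive multiple of $x^k$, and $h^k=x^k$ when $x^k\in C$. If $x^0\ne0$, the iterates never vanish, and $|x^k|_*$ increases at every step taken from $C$. So $\operatorname{dist}(x^k,\Omega(A))\not\to0$.

**Example 3** *The exceptional set in Theorem 3.6(iii) can be nonempty.*

Let $C=[-1,1]\times[0,1]$. Let $s:[0,1]\to[-\frac12,\frac12]$ be locally Lipschitz on $(0,1]$, with $|ts'(t)|\le2$ a.e. The field
$$F(x)=\big(x_2^2(x_1-s(x_2)),\ x_2\big)$$
is $6$-Lipschitz on $C$. Put $f(x,y)=\langle F(\Pi_Cx),y-x\rangle$. Then $\mathcal S=[-1,1]\times\{0\}$. Restriction $(R_2)$ holds with $c_1=c_2=3$, because
$$f(y,p)=-y_2^2\big[1+(y_1-s(y_2))(y_1-p_1)\big]\le0\qquad(y\in C,\ p\in\mathcal S).$$

Take $g=0$, $\mu=1$ and $G(x)=Ax=(0,x_2-1)$. This operator is an area dissipative gradient, and $\Omega(A)=\mathcal S$. Choose $\xi_k=\eta_k=\xi=1/10$, $\alpha_k=(k+1)^{-1/2}$ and $x^0=(0,1)$, with any $\nu,\omega$ allowed by $(R_3)$.

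If $x^k\in C$, then $y^k=x^k-\xi F(x^k)\in C$ and $h^k=x^k-\nu\omega\xi F(y^k)$. With $a_k=\xi(x_2^k)^2$ and $a_k'=\nu\omega\xi(y_2^k)^2$, we obtain
$$|x_1^{k+1}|\le1-a_k'(1-a_k)+\tfrac12a_k'(1+a_k)\le1,$$
$$x_2^{k+1}=(1-\alpha_k)\big(1-\nu\omega\xi(1-\xi)\big)x_2^k+\alpha_k.$$
So all iterates lie in $C$. Their second coordinates are positive, do not depend on $s$, and tend to zero. Since $x_2^{k+1}\ge\alpha_k$, we also have $\sum_ka_k'=\infty$.

If $s$ equals a constant $\sigma$ near $0$, then for large $k$
$$x_1^{k+1}-\sigma=\big(1-a_k'(1-a_k)\big)(x_1^k-\sigma),$$
and hence $x_1^k\to\sigma$.

Now construct $s$ inductively, starting from $s\equiv\frac12$. Suppose that $s=\sigma\in\{\pm\frac12\}$ near $0$. Continue the iteration until $|x_1^k-\sigma|<\frac14$. Choose $\varepsilon>0$ below all arguments at which $s$ has been evaluated so far, and so small that $s=\sigma$ on $[0,\varepsilon]$. Redefine $s$ to be $-\sigma$ on $[0,\varepsilon/2]$ and affine on $[\varepsilon/2,\varepsilon]$. This preserves the earlier iterates and the bound $|ts'(t)|\le2$.

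Repeat this step indefinitely and set $s(0)=0$. For the resulting function, each of the inequalities $x_1^k>\frac14$ and $x_1^k<-\frac14$ holds infinitely often. All cluster points solve (1.1), but the sequence does not converge.

**Conclusions** Under $(R_1)$–$(R_4)$, the subgradient auxiliary principle algorithm follows the projected flow on the solution set of the equilibrium problem, whether or not the selecting operator is monotone. For area dissipative operators, all cluster points solve the variational inequality. For these operators and for nonconvex gradients, the whole sequence converges strongly when the solutions are at most countable, and hence after almost every constant perturbation. The examples show that the threshold in the area condition cannot be improved and that exceptional perturbations occur.
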